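# The Cost of Hindsight in a Market with Arbitrarily Restricted Returns

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that the daily price relatives of $m$ assets are confined to an arbitrary set $\mathcal X$. Let $e^{-R}$ be the fraction of the wealth of the best constant rebalanced portfolio in hindsight that a non-anticipating long-only strategy can guarantee after $n$ days. We compare $R$ with $D=\sup\frac12\ln\det(I+n\Sigma)$, where $\Sigma$ is the covariance matrix of the daily rebalancing trade of a log-optimal investor and the supremum is over distributions on $\mathcal X$. For all $\mathcal X$, $m$ and $n$,
$$\max(D-3m,\;D/C)\le R\le D+C\psi(1+D),$$
where $C$ is an absolute constant and $\psi(r)=r\ln(1+m/r)+m\ln(1+r/m)$. Hence $R/D\to1$ whenever $D/m\to\infty$. A single universal portfolio, which knows neither $\mathcal X$ nor $n$, has regret at most $R+C\psi(1+R)$ in every market simultaneously. For $m\ge4$, the order of this excess cannot be improved. We do not address computational efficiency.

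**Key words:** Portfolio selection, minimax regret, universal portfolio, hindsight allocation option.

## 1 Introduction

A guarantee against every conceivable market is priced by the wildest one. Ordentlich and Cover (1998) found the largest fraction $V_n$ of the wealth of the best constant rebalanced portfolio that an investor can be sure of achieving. The worst market is a horse race, in which all assets but one become worthless each day. They expected calmer markets to cost less, and supported this view by pricing the *hindsight allocation option* in two models with one stock and one bond. They also observed that such models can be read as restrictions on nature's moves.

This paper treats the contest between the investor and nature under an arbitrary daily restriction. Nature must choose each day's vector of price relatives from a set $\mathcal X$. The set may describe a lattice, price limits, a factor structure, derivatives on the other assets, or assets that can default. We assume nothing about it. Write $e^{-R_n(\mathcal X)}$ for the max-min ratio of wealths. We ask which feature of the market determines $R_n(\mathcal X)$, and whether the investor needs to know $\mathcal X$.

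The relevant feature is the trading that the market induces. A constant rebalanced portfolio must make a trade each evening to undo that day's price moves. Let $\Sigma$ be the covariance matrix of this trade when returns follow a distribution on $\mathcal X$ and the portfolio is log-optimal for that distribution. Let $D$ be the supremum of $\frac12\ln\det(I+n\Sigma)$. We prove that
$$D-3m\;\le\;R_n(\mathcal X)\;\le\;D+14m+2m\ln(1+D/m).\tag{1}$$
Thus an optimization over a single day gives the value of the $n$-day game, including its leading constant, whenever that value is large compared with $m$. In the remaining range we show that $1+D$ determines $1+R_n(\mathcal X)$ to within a factor of order $\ln(2+m/(1+D))$.

The investor does not need to know $\mathcal X$. One explicit mixture of constant rebalanced portfolios attains these upper bounds for all sets and all horizons. Its regret exceeds the minimax regret $R$ of whichever market it meets by at most a constant times $m\ln(2+R/m)$ when $R\ge m$, and $R\ln(2+m/R)$ when $1\le R\le m$. For $m\ge4$, both orders are unavoidable.

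Universal portfolios originate with Cover (1991). Cover and Ordentlich (1996) showed that Dirichlet$(1/2)$ weights come within a constant factor of $V_n$ for each $m$. Determinants of volatility matrices appear in the Laplace approximations of Cover (1991) and Jamshidian (1992), and in the asymptotic coding formulas of Clarke and Barron (1994) and Rissanen (1996). Those results fix the dimension and require regularity. Jézéquel, Ostrovskii and Gaillard (2022) use a log-determinant as a regularizer to obtain an efficient algorithm for the unrestricted market.

Helmbold et al. (1998) and Hazan and Kale (2015) give upper bounds that improve in calm markets, assuming returns bounded away from zero. Garivaltis (2018) prices a levered hindsight option on many geometric Brownian stocks. Mourtada (2023) characterizes minimax regret for arbitrary Gaussian location families. Compton et al. (2026) bound the local entropy of mixtures with unbounded density ratios, for use in estimation. We know of no earlier result that gives the leading term of the minimax portfolio regret uniformly over return sets, or a strategy that attains it for all of them.

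Several of our tools have precedents. Adapting to an unknown model class is the aim of twice-universal coding (Ryabko 1984). Our prior combines sparsity, as in Gerchinovitz (2013), with heavy tails on the logarithmic scale, as in Robbins (1970) and, for betting, Agrawal and Ramdas (2026). Our lower bound uses the normalized maximum likelihood of Shtarkov (1987) and the principle of Rissanen (1984) that an estimable parameter must be paid for. Lemma 4 selects columns at random in the manner of Bourgain and Tzafriri (1987).

Section 2 contains definitions. Section 3 states and proves the three theorems. Section 4 applies them to the hindsight allocation option.

## 2 Notation and definitions

There are $m\ge2$ assets and $n\ge1$ days. Day $i$ has price-relative vector $x_i\in\mathbb R_+^m\setminus\{0\}$. A portfolio is a point $b$ of the simplex $\mathcal B$, and
$$S_n(b)=\prod_{i=1}^n b\cdot x_i,\qquad S_n^*=\max_{b\in\mathcal B}S_n(b).$$
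A non-anticipating strategy chooses $\hat b_i\in\mathcal B$ as a function of $x_1,\dots,x_{i-1}$. Its wealth is $\hat S_n=\prod_i\hat b_i\cdot x_i$, and its regret is $\ln(S_n^*/\hat S_n)$. For any nonempty $\mathcal X\subset\mathbb R_+^m\setminus\{0\}$, put
$$R_n(\mathcal X)=\inf_{\hat b}\ \sup_{x^n\in\mathcal X^n}\ln\frac{S_n^*}{\hat S_n}.$$

If $b\cdot x>0$, a day with returns $x$ moves the proportions of wealth from $b$ to $w(b,x)$. Rebalancing reverses the difference $\delta(b,x)$:
$$w_j(b,x)=\frac{b_jx_j}{b\cdot x},\qquad \delta(b,x)=w(b,x)-b.$$

**Definition 1.** A *log-optimal pair* $(P,b)$ on $\mathcal X$ consists of a finitely supported distribution $P$ on $\mathcal X$ and a portfolio $b$ such that $b\cdot X>0$ almost surely and
$$E_P\frac{X_j}{b\cdot X}\le1,\qquad j=1,\dots,m.\tag{2}$$
Its *trade covariance* is $\Sigma(P,b)=E_P[\delta(b,X)\delta(b,X)^t]$. We set
$$D_n(\mathcal X)=\sup_{(P,b)\text{ on }\mathcal X}\tfrac12\ln\det\big(I+n\Sigma(P,b)\big).$$

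Conditions (2) are the Kuhn–Tucker conditions for maximizing $E_P\ln b\cdot X$ (Cover and Thomas 2006, Chapter 16). Averaging them with weights $b_j$ shows that equality holds on the support of $b$. Thus $E_P\delta(b,X)=0$. The empirical distribution of any sequence, together with a best portfolio in hindsight, is a log-optimal pair.

If $c\in\mathcal B$ and $\operatorname{supp}c\subset\operatorname{supp}b$, define the *tilt*
$$P_c(x)=P(x)\,\frac{c\cdot x}{b\cdot x}.$$
By (2) and its equality case, $P_c$ is a probability distribution and $(P_c,c)$ is again a log-optimal pair. We attach two numbers to a pair:
$$D_n(P,b)=\sup_c\tfrac12\ln\det\big(I+n\Sigma(P_c,c)\big),\qquad h_n(P,b)=\ln E_P\frac{S_n^*}{S_n(b)}.$$
In the second, the days are independent with distribution $P$. For a pair on $\mathcal X$ we have $D_n(P,b)\le D_n(\mathcal X)$.

Finally, let
$$\psi(r)=r\ln(1+m/r)+m\ln(1+r/m).$$
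This is the entropy approximation to $\ln\binom{r+m}{m}$. It is increasing and concave, with $\psi(0+)=0$, so $\psi(ar)\le a\psi(r)$ for $a\ge1$. Also
$$\min(r,m)\le\psi(r)\le\min(r,m)\big[1+\ln\big(1+\max(r/m,\,m/r)\big)\big].\tag{3}$$
The letter $C$ denotes absolute constants, which may differ between occurrences. We write $\mathsf I$ for mutual information and $\mathsf H$ for discrete or differential entropy, in nats.

## 3 Worst-case analysis

**Theorem 1 (Cost in a restricted market).** *For all $\mathcal X$, $m$ and $n$, with $D=D_n(\mathcal X)$,*
$$\max(D-3m,\;D/C)\le R_n(\mathcal X)\le D+C\psi(1+D).$$
*The explicit bounds (1) also hold.*

The strategy behind the upper bound uses the following prior $\mu$ on $\mathcal B$.

1. Choose $s\in\{1,\dots,m\}$ with probability proportional to $2^{-s}$.
2. Choose a set $J$ of $s$ assets uniformly.
3. Draw independent standard Cauchy variables $t_j$, $j\in J$. Put $b_j=e^{t_j}/\sum_{l\in J}e^{t_l}$ on $J$ and $b_j=0$ elsewhere.

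The $\mu$-weighted universal portfolio and its wealth are
$$\hat b_i=\frac{\int b\,S_{i-1}(b)\,d\mu(b)}{\int S_{i-1}(b)\,d\mu(b)},\qquad \hat S_n=\int S_n(b)\,d\mu(b).\tag{4}$$

**Theorem 2 (One strategy for all markets).** *Let $x^n$ be any sequence, $P$ its empirical distribution and $b^*$ a best portfolio in hindsight. Put $D=D_n(P,b^*)$ and $h=h_n(P,b^*)$. The strategy (4) satisfies*
$$\ln\frac{S_n^*}{\hat S_n}\le D+C\psi(1+D)\qquad\text{and}\qquad\ln\frac{S_n^*}{\hat S_n}\le h+C\psi(1+h).\tag{5}$$
*Consequently, for every $\mathcal X$ and $n$,*
$$\sup_{x^n\in\mathcal X^n}\ln\frac{S_n^*}{\hat S_n}\le R_n(\mathcal X)+C\psi\big(1+R_n(\mathcal X)\big).\tag{6}$$

**Theorem 3 (Cost of not knowing the market).** *For every $m\ge4$ and real $r\ge1$ there is a horizon $n$ with the following property. For every strategy there are a finite set $\mathcal X$ with $R_n(\mathcal X)\le r$ and a sequence in $\mathcal X^n$ on which*
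$$\ln\frac{S_n^*}{\hat S_n}\ge R_n(\mathcal X)+\frac{\psi(r)}{C}.$$

**Remark.** Suppose a strategy guarantees regret $R+\phi(R)$ in every market of minimax regret $R$, with $\phi$ nondecreasing. For $m\ge4$ and $r\ge1$, Theorem 3 forces $\phi(r)\ge\psi(1+r)/C$. In this sense (6) is the best possible guarantee, even if the horizon is known.

**Remark.** The classical priors do not satisfy (6). Let $\mathcal X$ consist of $(1,0,\dots,0)$ and $(0,1,\dots,1)$. Using only two assets gives $R_n(\mathcal X)\le\frac12\ln n+C$. If the first vector occurs every day, then for fixed $m$ the Dirichlet$(1/2)$ portfolio has regret asymptotic to $\frac{m-1}2\ln n$. The uniform prior loses twice as much.

### 3.1 Lower bounds on $R_n$

**Lemma 1.** *For a log-optimal pair on $\mathcal X$ and any of its tilts,*
$$h_n(P_c,c)\le h_n(P,b)\le R_n(\mathcal X).$$

*Proof.* We have $E_{P_c}[S_n^*/S_n(c)]=E_P[S_n^*/S_n(b);\,S_n(c)>0]$, which gives the first inequality. By (2), every strategy satisfies $E_P[\hat S_n/S_n(b)]\le1$. If its regret is at most $R$ on $\mathcal X^n$, then $E_P[S_n^*/S_n(b)]\le e^R$. $\Box$

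Nature can hide information in the market by tilting at random. Given a pair $(P,b)$, let $U$ be uniform on $[-\frac14,\frac14]^m$ and set
$$c_j(U)=b_j(1+U_j-b\cdot U).\tag{7}$$
This is a portfolio with $b_j/2\le c_j(U)\le3b_j/2$. Given $U$, let $X_1,\dots,X_n$ be independent with distribution $P_{c(U)}$.

**Lemma 2.** *The information $\mathsf I=\mathsf I(U;X^n)$ satisfies $\mathsf I\le h_n(P,b)$ and*
$$\tfrac12\ln\det\big(I+n\Sigma(P,b)\big)\le\mathsf I+\min(3m,\,C\,\mathsf I).$$

*Proof.* Write $h=h_n(P,b)$. The function $Q=e^{-h}P^nS_n^*/S_n(b)$ is a probability distribution on sequences, and $P_c^n\le e^hQ$ for every tilt. Mutual information is at most the average relative entropy to any fixed distribution. Hence $\mathsf I\le h$.

Put $A=n\Sigma(P,b)$ and $T=\sum_i\delta(b,X_i)$. The density of $P_{c(U)}$ with respect to $P$ is $1+U\cdot\delta$. Since $E_P\delta=0$ and $EU=0$,
$$T=AU+Z,\qquad E[Z\mid U]=0,\qquad E[ZZ^t]\preceq A.$$
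Let $v_k$ be orthonormal eigenvectors of $A$ with eigenvalues $a_1\ge a_2\ge\cdots$. Let $q$ be the number of eigenvalues that are at least 1, and put $\tau=\sum_k\min(a_k,1)\le m$.

Zamir and Feder (1993) show that if $U$ has i.i.d. coordinates and $O$ has $q$ orthonormal rows, then $\mathsf H(OU)\ge q\,\mathsf H(U_1)$. Thus $V=(v_k\cdot U)_{k\le q}$ has entropy at least $-q\ln2$. The statistic $v_k\cdot T/a_k$ estimates $v_k\cdot U$ with mean square error at most $1/a_k$. By the Gaussian bound on entropy,
$$\mathsf I\ge\mathsf H(V)-\mathsf H(V\mid X^n)\ge\sum_{k\le q}\tfrac12\ln\frac{a_k}{8\pi e}.$$
Since $\frac12\ln(16\pi e)<3$, it follows that $\frac12\ln\det(I+A)\le\mathsf I+3\tau$.

It remains to show that $\tau\le C\,\mathsf I$. Write $U_j=\Phi(G_j)/2-1/4$, where $G$ is standard normal and $\Phi$ is the normal distribution function. Then $E[UG^t]=\alpha I$ with $\alpha=1/(4\sqrt\pi)$.

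For $a_k>0$, the variable $v_k\cdot T$ has variance at most $a_k^2+a_k$ and covariance $\alpha a_k$ with $v_k\cdot G$. Their squared correlation $\omega_k^2$ is therefore at least $\frac12\alpha^2\min(a_k,1)$. The variables $v_k\cdot G$ are independent standard normals, so
$$\mathsf I\ge\sum_k\mathsf I(v_k\cdot G;X^n)\ge\sum_{k:\,a_k>0}-\tfrac12\ln(1-\omega_k^2)\ge\frac{\alpha^2\tau}4.\qquad\Box$$

Applying Lemma 2 to every tilt and using Lemma 1 gives
$$D_n(P,b)\le h+\min(3m,\,Ch),\qquad h=h_n(P,b)\le R_n(\mathcal X).\tag{8}$$

### 3.2 Lean portfolios

For the upper bound, we replace the best portfolio in hindsight by one with few holdings, none of them very small. Both properties follow from one observation: if either failed, some tilt would have a determinant larger than the definition of $D$ permits.

In this subsection and the next, fix $x^n$, $P$, $b^*$ and $D=D_n(P,b^*)$ as in Theorem 2. Let $\mathcal F$ be the set of portfolios whose support lies in that of $b^*$. For $b\in\mathcal F$ put
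$$\rho_i(b)=\frac{b\cdot x_i}{b^*\cdot x_i},\qquad \ell(b)=\ln\frac{S_n^*}{S_n(b)}.$$
Equality in (2) gives $\sum_i\rho_i(b)=n$. Thus the loss is a sum of nonnegative terms:
$$\ell(b)=\sum_i(\rho_i-1-\ln\rho_i).\tag{9}$$

When $\ell(b)<\infty$, write $w_i=w(b,x_i)$ and $\delta_i=\delta(b,x_i)$, and define
$$A(b)=\sum_i\delta_i\delta_i^t,\qquad \tilde A(b)=\sum_i\rho_i\,\delta_i\delta_i^t=n\Sigma(P_b,b).$$
By the definition of $D$,
$$\det\big(I+\tilde A(b)\big)\le e^{2D}.\tag{10}$$
By (9), the product of any $k$ of the $\rho_i$ is at least $e^{-\ell(b)-k}$. The Cauchy–Binet formula therefore gives, for the principal submatrices on any set $K$ of assets,
$$\det A(b)_K\le e^{\ell(b)+|K|}\det\tilde A(b)_K.\tag{11}$$
We shall also use the fact that $\det(I+M)$ is the sum of all principal minors of $M$.

**Definition 2.** For $0<\kappa\le\frac14$, a portfolio is *$\kappa$-lean* if it minimizes $\ell(b)+\kappa|\operatorname{supp}b|$ over $\mathcal F$.

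A minimizer exists because $\mathcal F$ has finitely many faces and $S_n$ attains its maximum on each.

**Lemma 3.** *Let $b$ be $\kappa$-lean with support $J$. Then $\sum_i\delta_i=0$. If $u$ is supported on a proper subset of $J$, then*
$$\sum_i(u\cdot w_i)^2\ge u^tA(b)u\ge\frac\kappa4\|u\|_\infty^2.$$

*Proof.* The portfolio with coordinates $b_j(1+u_j-b\cdot u)$ has wealth $S_n(b)\prod_i(1+u\cdot\delta_i)$. Since $b$ is optimal on its own face, differentiating at $u=0$ gives $\sum_i\delta_i=0$. Hence $\sum_i(u\cdot w_i)^2=u^tA(b)u+n(b\cdot u)^2$.

We claim that $u^tA(b)u\ge\kappa\max_{j\in J}(u_j-b\cdot u)^2$ for every $u\in\mathbb R^J$. Adding a constant to $u$ changes neither side. After scaling, we may therefore assume that $b\cdot u=0$, that $\|u\|_\infty=1$, and that some $u_j=-1$.

If $u^tA(b)u<\kappa$, then $|u\cdot\delta_i|<\frac12$ for every $i$. The portfolio $c_j=b_j(1+u_j)$ has smaller support than $b$. Since $\ln(1+t)\ge t-t^2$ for $|t|\le\frac12$, it satisfies $\ell(c)-\ell(b)\le u^tA(b)u<\kappa$. This contradicts leanness and proves the claim.

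If $u$ vanishes somewhere on $J$, then $\max_{j\in J}|u_j-b\cdot u|\ge\|u\|_\infty/2$. $\Box$

**Lemma 4 (Few assets suffice).** *A $\frac14$-lean portfolio with $s$ assets and loss $\ell$ satisfies*
$$4\ell+s\le\min\big(m,\;C(1+D)\big).$$

*Proof.* Comparison with $b^*$ gives the bound $m$. For the other bound, we first show that every $\kappa$-lean portfolio $b$, with $s$ assets and loss $\ell$, satisfies
$$s\le C_1(1+D+\ell)/\sqrt\kappa\tag{12}$$
for an absolute constant $C_1$.

Let $J'$ index the $\lfloor s/2\rfloor$ smallest positive holdings of $b$. Each of these is at most $2/s$. Put $k=\lfloor|J'|\sqrt\kappa\rfloor$. It suffices to show that $k\le C(1+D+\ell)$, so assume $k\ge1$. Set $\gamma=|J'|/k\ge1/\sqrt\kappa$. We shall multiply $k$ random holdings by $1+\gamma$ and show that the resulting tilt has many large eigenvalues.

*Step 1: test vectors.* For each $j\in J'$ we find $y^j\in\mathbb R^n$ such that, with $g_{jl}=\sum_iy_i^jw_{il}$,
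$$g_{jj}=1,\qquad\sum_{l\in J'\setminus\{j\}}|g_{jl}|\le\frac\gamma8,\qquad\sum_i(y_i^j)^2(2+\gamma w_{ij})\le40\gamma^2.\tag{13}$$
Suppose first that $w_{ij}\ge8/\gamma$ on some day $i$. Let $y^j$ equal $1/w_{ij}$ on that day and zero elsewhere. Then (13) holds because $\sum_lw_{il}=1$.

Otherwise $2+\gamma w_{ij}\le10$ on every day. By Lemma 3, the column $(w_{ij})_i$ is at distance at least $\sqrt\kappa/2$ from the span of the other columns indexed by $J'$. So there is a vector $y^j$ orthogonal to those columns with $g_{jj}=1$ and $|y^j|^2\le4/\kappa\le4\gamma^2$. Again (13) holds.

*Step 2: random selection.* Let $K$ be a uniformly random $k$-subset of $J'$, and put $\beta_i=1+\gamma\sum_{l\in K}w_{il}$. Define matrices, with $j,l\in K$, by
$$Y_{ji}=y_i^j\sqrt{\beta_i}/\gamma,\qquad B_{il}=\gamma w_{il}/\sqrt{\beta_i}.$$
Then $YB=I+F$, where $F$ has zero diagonal and off-diagonal entries $g_{jl}$.

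Given that $j\in K$, any other asset lies in $K$ with probability at most $1/\gamma$. In particular, $E[\beta_i\mid j\in K]\le2+\gamma w_{ij}$. By (13), $E\sum|F_{jl}|\le k/8$ and $E\sum Y_{ji}^2\le40k$. Fix $K$ such that
$$2\sum|F_{jl}|+\frac1{160}\sum Y_{ji}^2\le\frac k2.$$
The sum of the singular values of $F$ is at most $\sum|F_{jl}|$. So the first term bounds the number of singular values of $F$ above $\frac12$. The second bounds the number of singular values of $Y$ above $\sqrt{160}$.

Consequently there is a subspace of $\mathbb R^K$, of dimension at least $k/2$, on which $|Fu|\le|u|/2$ and $|YBu|\le\sqrt{160}\,|Bu|$. On this subspace $|Bu|^2\ge|u|^2/640$.

*Step 3: the tilt.* Let $c_j=b_j(1+\gamma\mathbf 1_{j\in K})/z$, where $z=1+\gamma\sum_{j\in K}b_j\le2$. Then $\rho_i(c)=\rho_i(b)\beta_i/z$, and $w_j(c,x_i)=(1+\gamma)w_{ij}/\beta_i$ for $j\in K$.

By (9), at most $6\ell$ days have $\rho_i(b)<\frac12$. Restrict the subspace further by requiring $u\cdot w_i=0$ on those days and $c\cdot u=0$. Its dimension is still at least $k/2-6\ell-1$, and on it
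$$u^t\tilde A(c)u=\frac{(1+\gamma)^2}z\sum_i\frac{\rho_i(b)}{\beta_i}(u\cdot w_i)^2\ge\frac14|Bu|^2\ge\frac{|u|^2}{2560}.$$
By (10), $(k/2-6\ell-1)\ln(1+1/2560)\le2D$. This proves (12).

*Step 4: raising the penalty.* For $t=1,2,\dots$, choose a $4^{-t}$-lean portfolio with $s_t$ assets and loss $\ell_t$. For $t=1$ take the portfolio in the statement. Leanness and (12) give
$$\ell_t\le\ell_{t+1}+4^{-t}s_{t+1}\le\ell_{t+1}+2C_12^{-t}(1+D+\ell_{t+1}).$$
Also $\ell_t\le4^{-t}m\to0$. Therefore
$$1+D+\ell_1\le(1+D)\prod_{t\ge1}(1+2C_12^{-t})\le C(1+D).$$
One more use of (12) bounds $s_1$. $\Box$

**Lemma 5 (Few holdings are very small).** *Let $b$ be $\frac14$-lean, with loss $\ell$ and positive holdings $b_{(1)}\le\dots\le b_{(s)}$. For $1\le k\le s$,*
$$\ln\frac1{s\,b_{(k)}}\le6+\frac{2D+\ell}k.$$

*Proof.* The case $k=s$ holds because $b_{(s)}\ge1/s$. For $k<s$, let $K$ index the $k$ smallest holdings, and let $\beta\le s\,b_{(k)}$ be their sum.

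A Gram determinant is the product of the squared distances of successive columns from the span of their predecessors. Lemma 3 therefore gives $\det A(b)_K\ge16^{-k}$. By (11),
$$\det\tilde A(b)_K\ge e^{-\ell}(16e)^{-k}.$$

Put $\gamma=(1+\beta)/(2\beta)$. Define a portfolio by $c_j=\gamma b_j$ on $K$ and $c_j=b_j/2$ elsewhere. For $u$ supported on $K$, let
$$Lu=\gamma\Big(u-\frac{b\cdot u}{2\beta}\mathbf 1_K\Big).$$
This linear map of $\mathbb R^K$ has determinant $\gamma^k/2$. Direct substitution shows that
$$c_j(u_j-c\cdot u)=b_j\big((Lu)_j-b\cdot Lu\big)\qquad\text{for every }j.$$
Multiplying by $x_{ij}/(b^*\cdot x_i)$ and summing over $j$ gives
$$\rho_i(c)\,u\cdot\delta(c,x_i)=\rho_i(b)\,(Lu)\cdot\delta(b,x_i).$$
Since $\rho_i(c)\le\gamma\rho_i(b)$, we obtain $\tilde A(c)_K\succeq\gamma^{-1}L^t\tilde A(b)_KL$. With (10), this gives
$$e^{2D}\ge\det\tilde A(c)_K\ge\frac{\gamma^k}4\,e^{-\ell}(16e)^{-k}.$$
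The lemma follows from $1/\beta\le2\gamma$ and $\ln(128e)<6$. $\Box$

### 3.3 Upper bounds on $R_n$

*Proof of Theorem 2.* Let $b$ be $\frac14$-lean, with support $J$ of size $s$ and loss $\ell$. Put $A=A(b)_J$ and $\lambda_j=\ln(sb_j)$. The prior selects $J$ with probability at least $2^{-s}/\binom ms$.

Given $J$, consider the Cauchy variables in the range
$$t_j=\lambda_j+\ln(1+u_j),\qquad u\in[0,\tfrac12]^J.$$
In this range the density of $u_j$ is at least $1/[5(2+|\lambda_j|)^2]$. The resulting portfolio $c$ satisfies
$$\frac{c\cdot x_i}{b\cdot x_i}=1+\frac{u\cdot\delta_i}{1+b\cdot u},\qquad|u\cdot\delta_i|\le\tfrac12.$$
Since $\sum_i\delta_i=0$, we get $S_n(c)\ge S_n(b)e^{-u^tAu}$.

Because $A\mathbf 1=0$, we may translate the cube to $[-\frac14,\frac14]^J$ when integrating $e^{-u^tAu}$. Anderson (1955) shows that decreasing the covariance of a centered Gaussian vector does not decrease the probability of a symmetric convex set. Comparing the covariances $\frac12(I+A)^{-1}$ and $\frac12I$ gives
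$$\int_{[-1/4,1/4]^J}e^{-u^t(I+A)u}\,du\ge\det(I+A)^{-1/2}\Big(\int_{-1/4}^{1/4}e^{-t^2}dt\Big)^s\ge3^{-s}\det(I+A)^{-1/2}.$$
By (10) and (11), $\det(I+A)\le e^{2D+\ell+s}$. Collecting these bounds,
$$\ln\frac{S_n^*}{\hat S_n}\le D+\frac{3\ell+s}2+s\ln30+\ln\binom ms+2\sum_{j\in J}\ln(2+|\lambda_j|).$$

Lemma 5 controls the last sum. For the $k$th smallest holding,
$$2+|\lambda_{(k)}|\le8+s\,b_{(k)}+\frac{2D+\ell}k\le8\,e^{s\,b_{(k)}}\,\frac sk\Big(1+\frac Ds\Big)\Big(1+\frac\ell s\Big).$$
Since $s^s/s!\le e^s$, the sum is at most $(2+\ln8)s+s\ln(1+D/s)+\ell$. Using $\binom ms\le(em/s)^s$, we conclude that
$$\ln\frac{S_n^*}{\hat S_n}\le D+4\ell+14s+s\ln\frac ms+2s\ln\Big(1+\frac Ds\Big).\tag{14}$$

By Lemma 4 and (3), $4\ell+14s\le C\psi(1+D)$. The function $s\mapsto s\ln(1+a/s)$ is increasing and concave and vanishes at $0$. Since $s\le m$ and $s\le C(1+D)$, the last two terms of (14) are also at most $C\psi(1+D)$. This proves the first inequality in (5).

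By (8) and (3), $D\le h+C\psi(1+h)$ and $1+D\le C(1+h)$. These give the second inequality in (5). Finally, (6) follows from $h\le R_n(\mathcal X)$. $\Box$

*Proof of Theorem 1.* The lower bounds follow from (8) by taking the supremum over pairs. The upper bound follows from (5), because $D_n(P,b^*)\le D_n(\mathcal X)$ for every sequence in $\mathcal X^n$. For (1), use $4\ell+s\le m$ and $s\ln(m/s)\le m-s$ in (14). $\Box$

### 3.4 The cost of not knowing the market

*Proof of Theorem 3.* Let $C_0$ be a large absolute constant, to be fixed by the second case.

**The case $r\le C_0m$.** Here the investor pays for not knowing which assets matter. Put $n=k=\lceil\min(r,m)/32\rceil$.

The wealths of any strategy on the $m^k$ sequences of unit vectors sum to one. So some sequence of $k$ distinct unit vectors has
$$\hat S_k\le\frac1{m(m-1)\cdots(m-k+1)},\qquad S_k^*=k^{-k}.$$
Let $\mathcal X$ consist of these $k$ vectors. Dividing wealth equally among the possible best portfolios gives
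$$R_k(\mathcal X)\le\ln\binom{2k-1}{k-1}\le(k-1)\ln4\le r.$$

If $k=1$, the excess regret is at least $\ln m$. If $k\ge2$, then $k\le\min(r,m)/16$ and the excess is at least $k\ln(m/(8k))$. In either case it is at least $C^{-1}\min(r,m)\ln(2+m/r)$. By (3), this is at least $\psi(r)/C$.

**The case $r>C_0m$.** Here the investor pays for not knowing the scale of the holdings. Put
$$g=\lfloor m/4\rfloor,\qquad N=\lfloor e^{r/m}\rfloor,\qquad n=2gN.$$
Form $g$ blocks of four assets. Any remaining assets always have price relative zero. Let $\mathcal E$ be the set of powers of $1/32$ in $[N^{-1/2},1]$, so that $|\mathcal E|\ge(\ln N)/7$.

For $\eta\in\mathcal E^g$, the set $\mathcal X_\eta$ has five vectors for each block $a$. They vanish outside the block, and on it they equal
$$\xi=(1,0,0,0),\qquad \zeta=(0,1,1,1),$$
$$y_1=(1,\eta_a,0,0),\qquad y_2=(1,0,\eta_a,0),\qquad y_3=(1,0,0,\eta_a).$$
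Define $\Gamma(\eta)=\sum_a\ln(\eta_a^{3/2}N^2)-\frac12\ln N$.

*Step 1: an investor who knows $\eta$.* We show that
$$R_n(\mathcal X_\eta)\le\Gamma(\eta)+Cg.\tag{15}$$
For large $C_0$ this implies $R_n(\mathcal X_\eta)\le r/2+Cm\le r$.

Fix a sequence in $\mathcal X_\eta^n$ with best portfolio $b^*$, and let $\lambda\in[n,4n]$. Let $\theta\in\mathbb R_+^m$ have the same support as $b^*$, and put $\rho_i=\theta\cdot x_i/(\lambda b^*\cdot x_i)$. Then $\sum_i\rho_i=n\|\theta\|_1/\lambda$. Each $x\in\mathcal X_\eta$ has a coordinate equal to 1, so by (2) it occurs at most $n\,b^*\cdot x$ times. Hence
$$\ln\frac{S_n^*}{S_n(\theta/\|\theta\|_1)}\le\sum_i(\rho_i-1-\ln\rho_i)\le\sum_i\frac{(\rho_i-1)^2}{\rho_i}\le\sum_{x\in\mathcal X_\eta}\frac{\big((\theta-\lambda b^*)\cdot x\big)^2}{\theta\cdot x},\tag{16}$$
with the convention $0/0=0$.

We choose $\theta$ by rounding. On block $a$, write $\lambda b^*=(\beta,\sigma p)$, where $p$ is a probability vector on three assets. Put $k=\lceil\sqrt\beta\rceil$ and $l=\lceil\sqrt\sigma\rceil$, and set $\theta=(k^2,l^2\tilde p)$. If $l=0$, no $\tilde p$ is needed and we put $q_a(k,0)=0$. Otherwise define
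$$q_a(k,l)=\frac{\eta_a^2l^4}{k^2+\eta_al^2},\qquad t=\big\lceil\sqrt{q_a(k,l)}\big\rceil,$$
$$v_j=\frac{p_j}{\max p},\qquad\tilde v_j=\frac{\lceil t\sqrt{v_j}\rceil^2}{t^2},\qquad\tilde p=\frac{\tilde v}{\|\tilde v\|_1}.$$
This rounding preserves supports. Given $k$ and $l$, there are at most $3(t+1)^2\le C(1+q_a(k,l))$ possible vectors $\tilde p$. Bounding a variance by a second moment gives
$$\sum_j\frac{(\tilde p_j-p_j)^2}{\tilde p_j}\le\frac{\|\tilde v\|_1}{\|v\|_1^2}\sum_j\frac{(\tilde v_j-v_j)^2}{\tilde v_j}\le\frac{24}{t^2}.$$

The vectors $\xi$ and $\zeta$ each contribute at most 4 to (16). For $y_j$ we have
$$(\theta-\lambda b^*)\cdot y_j=(k^2-\beta)+\eta_a(l^2-\sigma)\tilde p_j+\eta_a\sigma(\tilde p_j-p_j)$$
and $\theta\cdot y_j=k^2+\eta_al^2\tilde p_j$. Its contribution is therefore at most
$$3\big[8+q_a(k,l)(\tilde p_j-p_j)^2/\tilde p_j\big].$$
Thus the whole loss in (16) is at most $Cg$.

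Every rounded vector satisfies $\sum_a(k_a^2+l_a^2)\le20gN$. So the number of rounded vectors, over all $b^*$ and $\lambda$, is at most
$$e^{20g}\prod_a\Big[C\sum_{k,l\ge0}e^{-(k^2+l^2)/N}\big(1+q_a(k,l)\big)\Big].$$
Comparison with an integral gives $\sum_kq_a(k,l)\le\eta_al^2+\frac\pi2\eta_a^{3/2}l^3$. Since $\eta_a\ge N^{-1/2}$, each bracket is at most
$$C(N+\eta_aN^{3/2}+\eta_a^{3/2}N^2)\le C\eta_a^{3/2}N^2.$$

At $\lambda=n$, one of the $2g$ numbers $\beta,\sigma$ is at least $N$. Its square root doubles as $\lambda$ increases to $4n$. Hence each $b^*$ has at least $\sqrt N$ distinct roundings, all with loss at most $Cg$. Dividing wealth equally among all rounded vectors proves (15).

*Step 2: an investor who does not know $\eta$.* Draw $\eta$ uniformly from $\mathcal E^g$. Let $b^\eta$ equal $(\eta_a,1,1,1)/[g(3+\eta_a)]$ on block $a$. Draw $U$ independently, and let $c=c(U)$ be given by (7) with $b=b^\eta$. On each block define weights
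$$\nu^0(\xi)=\nu^0(\zeta)=1,\qquad\nu^\eta(y_j)=\tfrac13,\qquad\nu^\eta(\zeta)=1-\eta_a/3,$$
with all other weights zero. Both systems satisfy $\sum_x\nu(x)x_j=1$ for each of the $4g$ assets.

Nature draws the first $gN$ days, $W$, independently with probabilities $\nu^0(x)\,c\cdot x$. It draws the last $gN$ days, $W'$, independently with probabilities $\nu^\eta(x)\,c\cdot x$.

For any strategy, $\hat S_n$ times the product of the daily weights factors as $Q(W)\,Q'(W'\mid W,\eta)$. Both factors are subprobability distributions, and $Q$ does not depend on $\eta$. Nonnegativity of relative entropy and the chain rule give
$$E\ln\frac{S_n(c)}{\hat S_n}\ge\mathsf I(\eta,U;W)+\mathsf I(U;W'\mid W,\eta)\ge\mathsf I(\eta;W)+\mathsf I(U;W'\mid\eta).\tag{17}$$

Consider the first term on the right. Given $\eta$ and $U$, the number of occurrences in $W$ of the vector $\xi$ of block $a$ is binomial, with mean in $[N\eta_a/8,\,N\eta_a/2]$. By Chebyshev's inequality it lies in $[N\eta_a/16,\,N\eta_a]$ except with probability at most $32/\sqrt N$. These intervals are disjoint for different values of $\eta_a$. Fano's inequality gives $\mathsf H(\eta_a\mid W)\le C$, and hence
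$$\mathsf I(\eta;W)\ge g\ln|\mathcal E|-Cg.$$

For the second term, apply Lemma 2 with horizon $gN$ to $b^\eta$ and the distribution $P(x)=\nu^\eta(x)\,b^\eta\cdot x$. On the $4g$ assets, $M=gN\,E_P[ww^t]$ is block diagonal, and each block has trace at most $N$.

Within a block, the four possible vectors $w$ are $(0,\frac13,\frac13,\frac13)$, $(\frac12,\frac12,0,0)$, $(\frac12,0,\frac12,0)$ and $(\frac12,0,0,\frac12)$. Their determinant has absolute value $1/8$. The first has probability at least $1/(2g)$, and each of the others has probability at least $\eta_a/(6g)$. So block $a$ of $M$ has determinant at least $\eta_a^3N^4/C$.

The matrix $gN\,\Sigma(P,b^\eta)$ is $M$ minus a matrix of rank one. By interlacing of eigenvalues, $\det(I+gN\,\Sigma(P,b^\eta))\ge\det M/N$. Lemma 2 now yields $\mathsf I(U;W'\mid\eta)\ge E\,\Gamma(\eta)-Cg$.

Combining these bounds with (15) and (17),
$$E\Big[\ln\frac{S_n^*}{\hat S_n}-R_n(\mathcal X_\eta)\Big]\ge g\ln|\mathcal E|-Cg\ge g\ln\frac rm-Cg.$$
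Since $g\ge m/7$, this is at least $\psi(r)/C$ when $C_0$ is large. Some realization of $\eta$ and of the sequence does at least as badly as the average. $\Box$

## 4 The hindsight allocation option

The hindsight allocation option pays $S_n^*$. The number $e^{R_n(\mathcal X)}$ is the infimum of the capital with which a long-only seller can cover this payoff on all of $\mathcal X^n$.

The number $e^{h_n(P,b)}$ is its value when days are independent with distribution $P$ and payoffs are discounted by the log-optimal portfolio. The second inequality in (5) thus has a financial meaning. On every sequence, the regret of (4) is at most the logarithm $h$ of the option's value in the model fitted to that sequence, plus $C\psi(1+h)$.

The next corollary limits what dependence between days can add to the price. It also gives a general form of the monotonicity in volatility suggested by Ordentlich and Cover (1998).

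**Corollary 1.** *(a) If $h$ is the supremum of $h_n(P,b)$ over log-optimal pairs on $\mathcal X$, then*
$$h\le R_n(\mathcal X)\le h+C\psi(1+h).$$
*(b) Suppose that every trade covariance on $\mathcal X$ is dominated, in the positive semidefinite order, by a trade covariance on $\mathcal X'$. Then*
$$R_n(\mathcal X)\le R_n(\mathcal X')+C\psi\big(1+R_n(\mathcal X')\big).$$

*Proof.* Part (a) follows from Lemma 1 and (5). For (b), write $R'=R_n(\mathcal X')$. By (8),
$$D_n(\mathcal X)\le D_n(\mathcal X')\le R'+\min(3m,CR').$$
Now apply Theorem 1. $\Box$

### 4.1 Price with unrestricted returns

For any pair, $\Sigma$ has rank at most $m-1$, and its trace is $E|w|^2-|b|^2\le1-1/m$. For the uniform horse race, $\Sigma$ has $m-1$ eigenvalues equal to $1/m$. By concavity of the logarithm,
$$D_n\big(\mathbb R_+^m\setminus\{0\}\big)=\frac{m-1}2\ln\Big(1+\frac nm\Big).$$
Theorem 1 therefore recovers the leading term of $\ln(1/V_n)$ whenever $n/m\to\infty$.

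### 4.2 Price with bounded returns

Let $\mathcal X=[1-\sigma,1+\sigma]^m$ with $0<\sigma\le\frac12$. Then $|\delta_j|\le4\sigma b_j$, so
$$\operatorname{tr}\Sigma^{1/2}\le\sum_j\Sigma_{jj}^{1/2}\le4\sigma.$$
Using $\frac12\ln(1+y^2)\le\ln(1+y)$ and concavity,
$$D_n(\mathcal X)\le(m-1)\ln\Big(1+\frac{4\sigma\sqrt n}{m-1}\Big).$$

For the other direction, let $b$ be uniform, let $Q$ be uniform on the corners of $\mathcal X$, and put $P(x)=(b\cdot x)Q(x)$. This is a log-optimal pair. Its trade covariance has $m-1$ eigenvalues of at least $2\sigma^2/(3m^2)$. Hence
$$D_n(\mathcal X)=(m-1)\ln\Big(1+\frac{\sigma\sqrt n}m\Big)+O(m).$$
Whenever $\sigma\sqrt n/m\to\infty$, the logarithm of the option's price is therefore asymptotic to $(m-1)\ln(\sigma\sqrt n/m)$. For two assets this agrees, to leading order in the logarithm, with the Brownian price $1+\sqrt{\sigma^2T/(2\pi)}$ found by Ordentlich and Cover.

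## 5 Conclusion

Under any daily restriction on returns, the cost of hindsight is governed by the determinant of the trades that a log-optimal investor can be made to carry out. This determinant gives the leading term whenever the cost is large compared with the number of assets. Otherwise it gives one plus the cost to within a logarithmic factor. A single universal portfolio meets these bounds without knowing the restriction or the horizon. With four or more assets, its worst-case excess over the minimax regret has the smallest possible order.

Two questions remain. We have not determined $R_n(\mathcal X)$ to within $O(m)$ for a general known set $\mathcal X$, and we have not determined for which markets these guarantees can be achieved efficiently.
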